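# Gradient descent can generalize from labels that look random

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan (2021) shows that two-sided uniform convergence can fail to explain why gradient descent generalizes. We strengthen this to a failure of *every* valid bound computed from the training set.

We construct a noiseless task on which gradient descent finds a linear classifier with zero test error. Yet its training set is statistically indistinguishable from a randomly labeled one. No bound, whether one-sided, data-dependent or based on stability, can then certify an error below 1/2. The example extends to ReLU networks of any depth and arbitrarily large width.

We then study how far unlabeled data repairs this failure. For learners whose scores are linear in the labels, which includes linear models trained with squared loss, unlabeled data makes the test error estimable on every distribution. For a linear classifier trained with cross-entropy loss and data augmentation, even exact knowledge of the input distribution can be useless.

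## 1 Introduction

Networks trained by gradient descent (GD) can fit random labels, and yet they predict well when the labels are real (Zhang et al., 2017). The usual explanation takes the form of a generalization bound. One looks for a property of the training run, such as a norm or a margin, that separates the two cases and implies a small test error.

The thesis of Nagarajan (2021) studies both the reach and the limits of this approach. Its Chapter 9, based on Nagarajan and Kolter (2019), gives tasks on which GD generalizes while every two-sided uniform convergence bound is nearly vacuous. The proof finds a second dataset on which the learned classifier does badly. This leaves room for one-sided bounds, stability arguments, and bounds that examine the training set more closely.

The last chapter of the thesis goes further, informally. It suggests that a learner may owe its success to a "fortuitous" property of the distribution that leaves no trace in the training set. It also proposes unlabeled data as a remedy. This raises two questions.

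> *Can ordinary gradient descent generalize in a way that no bound can certify? If so, does unlabeled data help?*

### 1.1 Our contributions

1. **Every bound can fail (Theorem 1).** On a noiseless linear task, GD with squared loss has zero test error, but the training set is within total variation ε of a randomly labeled one. Every valid bound is therefore at least 1/2 with high probability.
2. **The failure persists in deep networks (Theorem 2).** The same phenomenon occurs for fully connected ReLU networks with all layers trained.
3. **Unlabeled data repairs it for label-linear learners (Theorem 3).** Their test error can be estimated to within o(1), uniformly over distributions. We assume no stability, margin or calibration.
4. **Unlabeled data does not repair it in general (Theorem 4).** For logistic regression with data augmentation, every valid bound can be at least 1/2 even when the input distribution is known.

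### 1.2 Related work

**Limits of particular kinds of bounds.** Negrea et al. (2020) and Zhou et al. (2020) showed that surrogate classifiers, or uniform convergence restricted to interpolators, can escape the Nagarajan–Kolter argument. Later lower bounds cover more methods. Bartlett and Long (2021) treat bounds for least-norm regression that depend only on the learned model, the sample size and the confidence. Glasgow et al. (2023) treat one-sided uniform convergence and certain margin bounds. Our lower bounds place no restriction on the form of the bound.

**Limits of arbitrary bounds.** The closest work is that of Gastpar et al. (2023, 2024), whose notion of an algorithm-dependent bound we adopt. They show that tight bounds need not exist for learners biased towards parities or other nearly orthogonal functions. GD can simulate such learners on specially engineered networks (Abbe and Sandon, 2020). To our knowledge, no such failure was known for GD on a linear model or an ordinary randomly initialized network.

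Theorem 1 starts from the classical fact that a regression with no residual degrees of freedom cannot estimate its noise level. Theorem 4 uses a parity example like that of Gastpar et al. Its new ingredient is that convex training carries out the decoding.

**Unlabeled data.** Kääriäinen (2005) bounds the test error through disagreement with a separately validated classifier. Chapters 10 and 11 of the thesis estimate it through disagreement between training runs, under a calibration assumption. Theorem 3 needs no assumption on the distribution.

## 2 Valid bounds

Labels lie in $\{\pm1\}$, and $\operatorname{sgn}(0)=1$. A learner maps a training set $S$ of $m$ examples to a classifier $h_S$. We write $\mathscr L_{\mathscr D}(h)$ for the 0-1 test error and $\mathscr D_X$ for the input marginal of $\mathscr D$.

**Definition.** A function $B$ is a **δ-valid bound** for a learner if, for every distribution $\mathscr D$,
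$$\mathbb P_{S\sim\mathscr D^m}\big[\mathscr L_{\mathscr D}(h_S)\le B(S)\big]\ge1-\delta .$$
It is **δ-valid with unlabeled data** if the same holds with $B(S,\mathscr D_X)$ in place of $B(S)$.

The bound may be randomized, may be tailored to the learner, and may see the learner's random bits. So it can inspect the whole optimization path, or retrain on any subset of the data.

Let $\bar{\mathscr D}$ denote the distribution with inputs from $\mathscr D_X$ and independent uniform labels. Every classifier has error 1/2 on $\bar{\mathscr D}$. Hence every δ-valid bound, with or without unlabeled data, satisfies
$$\mathbb P_{S\sim\bar{\mathscr D}^m}[B<1/2]\le\delta. \tag{1}$$
Our lower bounds use no other property of $B$. In particular, we may define $h_S$ arbitrarily on datasets where training does not converge.

## 3 Linear classifier

### 3.1 Main result

**Distribution.** Fix $m\ge2$ and $\epsilon\in(0,1)$. Put $\tau=2m^{3/2}/\epsilon$ and $\Lambda=4/\epsilon$. A task is indexed by $\omega=(\theta,b)$, where $\theta\sim\mathcal N(0,\tau^2I_{m-1})$, the sign of $b$ is uniform, and $\ln|b|$ is uniform on $[-\Lambda,0]$. These three choices are independent.

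Under $\mathscr D_\omega$, the label $y$ is uniform, $z\sim\mathcal N(0,I_{m-1})$ is independent of $y$, and
$$x=(z,\ \theta\cdot z+by)\in\mathbb R^m .$$
The vector $w^\star=(-\theta,1)/b$ satisfies $w^\star\cdot x=y$, so the task is noiseless and linearly separable.

**Algorithm.** Let $X$ be the matrix whose rows are the training inputs, and $\mathbf y$ the vector of labels. We run GD on $\frac12\|Xw-\mathbf y\|^2$ to convergence, from any initialization and with any constant step size below $2/\|X\|_2^2$. The classifier is $\operatorname{sgn}(w\cdot x)$.

Let $P$ and $\bar P$ be the laws of $S\sim\mathscr D_\omega^m$ and $S\sim\bar{\mathscr D}_\omega^m$, averaged over $\omega$.

**Theorem 1.** *In this setup:*

*(a) For every $\omega$, GD has zero test error on $\mathscr D_\omega$ almost surely.*

*(b) $\mathrm{TV}(P,\bar P)\le\epsilon$.*

*(c) Every δ-valid bound, for GD or for any other learner, satisfies $P[B(S)\ge1/2]\ge1-\delta-\epsilon$.*

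The theorem also affects complexity measures that are not bounds. Chapter 8 of the thesis asks for quantities that grow as training labels are randomly flipped. Independent flips leave $\bar P$ unchanged. So on this task they change the law of any statistic of the training run by at most $2\epsilon$, whatever the flipping rate.

**Proof outline.** The wide prior on $\theta$ hides the last column of $X$, except for its component orthogonal to the other $m-1$ columns. That component is a single number proportional to $b$. The prior on $b$ is nearly scale invariant, so it hides this number too.

### 3.2 Proof of Theorem 1

Let $Z$ be the $m\times(m-1)$ matrix with rows $z_i$.

**(a)** The matrix $X=[Z,\ Z\theta+b\mathbf y]$ has the same column space as $[Z,\mathbf y]$, so it is almost surely invertible. The loss is then a strongly convex quadratic minimized at $w^\star$, and GD converges to $w^\star$.

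**(b)** Let $\mathbf y'$ be an independent copy of $\mathbf y$. Then $P$ and $\bar P$ are the laws of
$$(Z,\ \mathbf y,\ Z\theta+b\mathbf y)\qquad\text{and}\qquad(Z,\ \mathbf y,\ Z\theta+b\mathbf y').$$
Condition on $Z,\mathbf y,\mathbf y'$. Let $\nu$ be a unit vector orthogonal to the columns of $Z$, and write
$$\mathbf y=Za+\alpha\nu,\qquad \mathbf y'=Za'+\alpha'\nu .$$
Almost surely $\alpha,\alpha'\ne0$. We compare the last components through the chain
$$Z(\theta+ba)+b\alpha\nu,\qquad Z\theta+b\alpha\nu,\qquad Z\theta+b\alpha'\nu,\qquad Z(\theta+ba')+b\alpha'\nu .$$

Given $b$, the first step shifts a Gaussian vector by $ba$. Since $|b|\le1$, it costs at most $\|a\|/(\sqrt{2\pi}\tau)$ in total variation. The third step is bounded in the same way. In the second step, $b\alpha$ and $b\alpha'$ have uniform signs, and their log-magnitudes are uniform on two intervals of length $\Lambda$ offset by $\ln|\alpha/\alpha'|$. Averaging over the conditioning gives
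$$\mathrm{TV}(P,\bar P)\le\frac{2\,\mathbb E\|a\|}{\sqrt{2\pi}\,\tau}+\frac{\mathbb E\big|\ln|\alpha/\alpha'|\big|}{\Lambda}. \tag{2}$$

For the first term, let $p_j$ be the projection of the $j$th column of $Z$ onto the plane orthogonal to the other columns. Then $p_j\cdot\mathbf y=a_j\|p_j\|^2$, so $|a_j|\le\sqrt m/\|p_j\|$. Given the other columns, $p_j$ is a standard two-dimensional Gaussian, so $\mathbb E[1/\|p_j\|]=\sqrt{\pi/2}$. Thus $\mathbb E\|a\|\le m^{3/2}\sqrt{\pi/2}$.

For the second term, $\nu$ is independent of $(\mathbf y,\mathbf y')$ and is distributed, up to sign, as a normalized Gaussian vector. So $|\alpha/\alpha'|$ is distributed as $|g/g'|$ for two standard Gaussians $g,g'$, possibly dependent. Moreover,
$$\mathbb E\big|\ln|g|\big|\le\sqrt{2/\pi}\int_0^1\ln(1/t)\,dt+\mathbb E(|g|-1)_+<0.80+0.17<1 .$$
Hence (2) is at most $m^{3/2}/\tau+2/\Lambda=\epsilon$.

**(c)** Averaging (1) over $\omega$ gives $\bar P[B<1/2]\le\delta$. Now apply (b). ∎

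**Remark.** Part (a) holds for every method that ends with equal positive margins on the training set. One example is minimizing cross-entropy with label smoothing.

## 4 ReLU neural network

The linear model has exactly $m$ parameters. We next show that the failure survives arbitrary overparameterization.

**Setup.** Consider the network
$$f_W(x)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x))$$
on $\mathbb R^m$, with ReLU activation $\sigma$, depth $D\ge2$ and width $H$. At the initialization $W^0$, each hidden matrix has i.i.d. centered Gaussian entries, for instance with Xavier scaling, and the output layer is zero. All layers are trained by full-batch GD on the squared loss.

**Theorem 2.** *Let $m\ge2$, $\epsilon\in(0,1)$ and $H\ge\max\{4m,\ 8\ln(2D/\epsilon)\}$. There are a constant step size and a random noiseless task, independent of $W^0$, with the following properties.*

*With probability at least $1-\epsilon$, GD converges to a network with zero training loss and test error at most $\epsilon$. Parts (b) and (c) of Theorem 1 hold for this task.*

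We place the data inside one linear region of the network. We then scale the inputs up so that training is lazy in the sense of Chizat et al. (2019).

**Proof.** *The task.* Let $A=\operatorname{diag}(1,\rho,\dots,\rho)$. Map each example $(x,y)$ of Section 3 to $(R\tilde x,sy)$, where $s$ is the sign of the first coordinate of $x$ and $\tilde x=sAx$. We choose $\rho>0$ and $R\ge1$ below.

This map sends random labels to random labels, so (b) and (c) carry over. The new label is still an exact linear function of the new input. The training inputs are still almost surely linearly independent.

*A linear region.* Feed the basis vector $e_1$ to the initial network. If a layer receives a nonzero vector, its pre-activations are conditionally i.i.d. centered Gaussians. By Hoeffding's inequality, with probability at least $1-De^{-H/8}\ge1-\epsilon/2$, every hidden layer has at least $H/4\ge m$ active units and no zero pre-activation. Call this event $E$.

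Let $\Delta_d$ be the diagonal 0-1 matrix of active units in layer $d$, and put
$$J(W)=\Delta_{D-1}W_{D-1}\cdots\Delta_1W_1 .$$
For each fixed pattern with at least $m$ active units per layer, $\det(J^\top J)$ is a nonzero polynomial in $W$. So $J(W^0)$ has rank $m$ almost surely on $E$.

By continuity and homogeneity, there are a ball around $W^0$ and an open cone around $e_1$ on which all pre-activations keep their signs. Both depend only on $W^0$, and on them $f_W(x)=W_DJ(W)x$.

As $\rho\to0$, the direction of $\tilde x$ tends to $e_1$ almost surely. By dominated convergence and Markov's inequality, we can fix $\rho$ so that, with probability at least $1-3\epsilon/4$, the event $E$ holds, the cone contains all training inputs, and the cone has test mass at least $1-\epsilon$.

*Training.* On this event, put $F(W)=(W_DJ(W)\tilde x_i)_{i\le m}$. This is a polynomial map with $F(W^0)=0$. Its derivative in $W_D$ at $W^0$ is onto, because $J(W^0)$ has rank $m$. Inside the ball, GD with step size $\eta/R^2$ on the original loss is GD with step size $\eta$ on
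$$\ell(W)=\tfrac12\|F(W)-\mathbf y/R\|^2,$$
where $\mathbf y$ now denotes the new labels.

Shrink the ball to a radius $r$ on which the $m$th singular value of the derivative of $F$ is at least some $\kappa>0$. Let $\beta$ bound the norms of the gradient and Hessian of $\ell$ on this ball, uniformly over $R\ge1$. Suppose that
$$\eta\le\min\{1,r/2\}/\beta\qquad\text{and}\qquad R>4\sqrt m/(\kappa r). \tag{3}$$

Write $q_t=\sqrt{2\ell(W^t)}$. If $W^t$ is within $r/2$ of $W^0$, then $W^{t+1}$ is within $r$, and $\|\nabla\ell(W^t)\|\ge\kappa q_t$. The descent lemma gives
$$q_t(q_t-q_{t+1})\ge\ell(W^t)-\ell(W^{t+1})\ge\tfrac\eta2\|\nabla\ell(W^t)\|^2\ge\tfrac\kappa2\,q_t\,\|W^{t+1}-W^t\|.$$
By induction, the whole path has length at most $2q_0/\kappa=2\sqrt m/(\kappa R)<r/2$. So $W^t$ converges inside the ball. Also $q_t\to0$, since $\eta\kappa q_t\le\|W^{t+1}-W^t\|$.

The limiting network is linear on the cone and matches the labels on $m$ linearly independent inputs. It therefore equals the true linear labeling function on the cone, and its test error is at most $\epsilon$.

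Finally, $r,\kappa,\beta$ are positive, finite and do not depend on $R$ or $\eta$. So deterministic choices of $R$ and $\eta$ satisfy (3) outside a further event of probability $\epsilon/4$. ∎

## 5 Unlabeled data suffices for label-linear learners

### 5.1 Main result

Can Theorem 1 be strengthened to bounds that use unlabeled data? We show that it cannot, for a large class of learners.

Call a learner **label-linear** if
$$h_S(x)=\operatorname{sgn}\Big(c_0(x;X)+\sum_{i=1}^mc_i(x;X)\,y_i\Big),$$
where the $c_i$ are arbitrary measurable functions of the test input and the training inputs $X$.

This class includes kernel interpolation and kernel ridge regression. It also includes GD and SGD with squared loss on any linear or linearized model, with or without augmentation, provided the training schedule ignores the labels.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $m\ge2$ and every label-linear learner, there is a randomized estimator $\hat{\mathscr L}$, computed from $S$ and $m^3$ unlabeled inputs, such that for every distribution $\mathscr D$,*
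$$\mathbb E\big|\hat{\mathscr L}-\mathscr L_{\mathscr D}(h_S)\big|\le C(\ln m)^{-1/11}.$$

By Markov's inequality, $\hat{\mathscr L}+C(\ln m)^{-1/11}/\delta$ is δ-valid with unlabeled data, and it is asymptotically tight. The learner itself is unchanged and trains on all $m$ examples.

**Proof outline.** The learner may be unstable, so we cannot simply hold out examples and retrain. We instead find a block of $k$ labels whose effect on $h_S$ can be described with $o(k)$ bits. That block can then be reused for validation.

The first two lemmas use conditioning to remove correlations, as in Montanari (2008) and Raghavendra and Tan (2012). They combine it with an influence bound of the kind used by Peres (2004). The third lemma uses the idea of multiaccuracy (Hébert-Johnson et al., 2018).

### 5.2 Proof of Theorem 3

We may assume that $m$ is large.

**Reduction to a finite problem.** Shuffle the $M=m+m^3$ available inputs and name them $1,\dots,M$. Let $f:[M]\to\{\pm1\}$ give their labels, most of which are hidden.

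The error of $h_S$ on this pool is within $O(1/m)$ of its test error in expectation. Given the pool, the training indices are uniform and distinct. Their law is within total variation $m^2/M\le1/m$ of independent uniform draws.

So it suffices to treat i.i.d. uniform inputs on $[M]$ with an unknown labeling $f$. After rounding estimates to multiples of $1/M$, this is a finite zero-sum game. It depends on the pool only through a finite table of the learner's predictions. By the minimax theorem, it suffices to give an estimator for each prior on $f$.

Fix such a prior. The examples $(x_i,y_i)$ are now exchangeable. Inner products and norms of functions refer to the uniform measure on $[M]$, and $\mathrm{Dis}(g,h)$ is the fraction of $[M]$ on which $g\ne h$. The error of $h$ is $(1-\langle h,f\rangle)/2$.

Split the first $Lk$ labels into blocks $Y=(Y_1,\dots,Y_L)$ of size $k$. Let $\mathcal F_0$ consist of $X$ and the remaining labels. With $\mathsf H$ denoting entropy in nats, put
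$$\Gamma=\sum_{l=1}^L\mathsf H(Y_l\mid\mathcal F_0)-\mathsf H(Y\mid\mathcal F_0).$$

**Lemma 1 (Weakly dependent blocks).** *If $L\le m^{1/4}$, there is $k\in[\sqrt m,\ m/L]$ with $\Gamma=O(Lk/\ln m)$.*

**Proof.** Let $e_j=\mathsf H(y_j\mid X,y_{j+1},\dots,y_m)$. By exchangeability, this is the entropy of any one label given $X$ and any $m-j$ other labels. So $e_j$ is nondecreasing and lies in $[0,\ln2]$.

Let $\bar e_s$ be the average of $e_1,\dots,e_s$. For $s=Lk$, subadditivity and the chain rule give
$$\Gamma\le s(e_s-\bar e_s)\le2s(\bar e_{2s}-\bar e_s).$$
Let $k$ range over the $\Omega(\ln m)$ values $2^i\lceil\sqrt m\rceil$ with $2Lk\le m$. The differences $\bar e_{2s}-\bar e_s$ telescope to at most $\ln2$, so one of them is $O(1/\ln m)$. ∎

**Lemma 2 (A short list replaces a block).** *For all integers $q,n\ge1$, there is a block, with index set $J$, for which the following holds. From $X$ and the labels outside $J$, one can compute a list $G_0$ of at most $q^n$ classifiers with*
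$$\mathbb E\min_{g\in G_0}\mathrm{Dis}(g,h_S)\le\gamma:=\sqrt{\frac{\Gamma}{2n}}+\frac Lq+\frac1{\sqrt L}.$$

**Proof.** *Quantizing the blocks.* Draw independent uniform test inputs $\xi_1,\xi_2,\dots$. We define vectors $R_1,R_2,\ldots\in[q]^L$ in turn. Let
$$\mathcal F_t=(\mathcal F_0,\ \xi_1,\dots,\xi_t,\ R_1,\dots,R_{t-1}).$$
Write $h_S(\xi_t)=\operatorname{sgn}(A_0+A_1+\dots+A_L)$, where $A_l$ is the contribution of block $l$ and $A_0$ is determined by $\mathcal F_t$.

Let $F_l$ and $Q_l$ be the distribution function and quantile function of $A_l$ given $\mathcal F_t$. Take $Q_l(0)$ to be the least point of the support. With a fresh uniform variable $v_{t,l}\in[0,1]$, put
$$V_l=F_l(A_l-)+v_{t,l}\big(F_l(A_l)-F_l(A_l-)\big),\qquad R_{t,l}=\lceil qV_l\rceil .$$
Given $\mathcal F_t$, each $V_l$ is uniform on $[0,1]$, and $A_l=Q_l(V_l)$ almost surely.

*Some $R_t$ is nearly uniform.* Define $\Gamma_t\ge0$ like $\Gamma$, with $\mathcal F_t$ in place of $\mathcal F_0$. Revealing a fresh test input does not change this quantity. So $\Gamma_1=\Gamma$, and
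$$\begin{aligned}
\Gamma_t-\Gamma_{t+1}&=\sum_lI(Y_l;R_t\mid\mathcal F_t)-I(Y;R_t\mid\mathcal F_t)\\
&\ge\sum_lI(Y_l;R_{t,l}\mid\mathcal F_t)-I(Y;R_t\mid\mathcal F_t)\\
&=L\ln q-\mathsf H(R_t\mid\mathcal F_t).
\end{aligned}$$
The last equality holds because, given $(Y,\mathcal F_t)$, the $R_{t,l}$ are independent and each depends on $Y$ only through $Y_l$.

Summing over $t\le n$, we find a $t$ for which the last line is at most $\Gamma/n$. Fix this $t$. By Pinsker's inequality, the conditional law of $R_t$ is within expected total variation $\sqrt{\Gamma/(2n)}$ of the uniform law on $[q]^L$.

*One block rarely matters.* For $r\in\{0,\dots,q\}^L$, let
$$\psi(r)=\operatorname{sgn}\Big(A_0+\sum_lQ_l(r_l/q)\Big).$$
This function is nondecreasing and is determined by $\mathcal F_t$. It satisfies
$$\psi(R_t-\mathbf 1)\le h_S(\xi_t)\le\psi(R_t).$$

Let $R,R'$ be independent and uniform on $[q]^L$. By monotonicity,
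$$\mathbb P[\psi(R)\ne\psi(R-\mathbf 1)]=\tfrac12\,\mathbb E[\psi(R)-\psi(R-\mathbf 1)]\le\mathrm{TV}(R,R-\mathbf 1)\le L/q .$$
Let $R^{(l)}$ be $R$ with coordinate $l$ replaced by $R'_l$, and let $s_l\in\{-1,0,1\}$ be the sign of $R_l-R_l'$. Monotonicity and the symmetry between $R_l$ and $R_l'$ give
$$\mathbb P[\psi(R)\ne\psi(R^{(l)})]=\tfrac12\,\mathbb E\big[(\psi(R)-\psi(R^{(l)}))s_l\big]=\mathbb E[\psi(R)s_l].$$
The $s_l$ are independent and centered, so these probabilities sum to at most $\mathbb E|\sum_ls_l|\le\sqrt L$.

Now choose $l$ uniformly and replace coordinate $l$ of $R_t$ by $R'_l$. Combining the three estimates, the guess $\psi(R_t^{(l)})$ differs from $h_S(\xi_t)$ with probability at most $\gamma$.

*The list.* Fix $l$, $R'$, the variables $v_{\cdot,\cdot}$ and $\xi_1,\dots,\xi_{t-1}$ at values for which this probability is still at most $\gamma$. Regard the guess as a classifier applied to $\xi_t$.

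This classifier is determined by $X$, the labels outside block $l$, and the numbers $R_{1,l},\dots,R_{t-1,l}$. Indeed, the prior is known, so the other coordinates of $R_1,\dots,R_t$ can be computed in order. Enumerating the at most $q^{t-1}$ possible values of these numbers gives $G_0$. ∎

The list still depends on the inputs in $J$, so it cannot be validated on that block directly. The next lemma removes this obstacle.

**Lemma 3 (From a list to an estimate).** *Let $\lambda>0$, let $T\ge1$ be an integer, and put $\zeta=\sqrt{2\ln(2Tq^n)/k}$. From $S$ one can compute a random function $\hat\phi:[M]\to[-1,1]$ with*
$$\mathbb E|\langle h_S,\hat\phi-f\rangle|\le4\gamma+\lambda+T^{-1/2}+\sqrt{2\zeta/\lambda}.$$

**Proof.** Condition on $f$ and on the examples outside $J$. Form lists $G_1,\dots,G_T$ by Lemma 2, each time replacing the inputs in $J$ by fresh uniform inputs. Then $G_0,\dots,G_T$ are i.i.d., and $G_1,\dots,G_T$ are independent of the examples in $J$.

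For a set $G$ of classifiers and a function $\phi:[M]\to[-1,1]$, define
$$\Psi_G(\phi)=\lambda\|\phi\|^2+\max_{g\in G}|\langle g,\phi\rangle-\langle g,f\rangle|,$$
where an empty maximum is zero. Let $\phi_G$ be the minimizer and $\mu(G)$ the minimum. Taking $\phi=f$ shows that $0\le\mu(G)\le\lambda$. Strong convexity gives
$$\Psi_G(\phi)\ge\mu(G)+\lambda\|\phi-\phi_G\|^2. \tag{4}$$

Choose $t$ uniformly from $\{0,\dots,T-1\}$. Put $G=G_1\cup\dots\cup G_t$ and $G^+=G\cup G_0$. Replacing $G_0$ by $G_{t+1}$ and telescoping gives $\mathbb E[\mu(G^+)-\mu(G)]\le\lambda/T$. Since $\Psi_G(\phi_{G^+})\le\mu(G^+)$, inequality (4) yields
$$\mathbb E\|\phi_{G^+}-\phi_G\|^2\le1/T .$$

Let $\hat\phi$ minimize the version of $\Psi_G$ in which $\langle g,f\rangle$ is replaced by $\frac1k\sum_{i\in J}g(x_i)y_i$. By the sub-Gaussian maximal inequality, the largest replacement error has expectation at most $\zeta$. So (4) also yields
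$$\mathbb E\|\hat\phi-\phi_G\|^2\le2\zeta/\lambda .$$

Finally, let $g\in G_0$ be closest to $h_S$. Since $|\langle g,\phi_{G^+}-f\rangle|\le\mu(G^+)\le\lambda$,
$$|\langle h_S,\hat\phi-f\rangle|\le4\,\mathrm{Dis}(g,h_S)+\lambda+\|\phi_{G^+}-\phi_G\|+\|\phi_G-\hat\phi\| .$$
Taking expectations proves the lemma. ∎

**Choice of parameters.** Let $\lambda=(\ln m)^{-1/11}$, $L=T=\lceil\lambda^{-2}\rceil$ and $q=\lceil L/\lambda\rceil$. Lemma 1 gives $k\ge\sqrt m$ with $\Gamma=O(k\lambda^9)$.

Take $n=\lceil k\lambda^7\rceil$. Then $\gamma=O(\lambda)$ and $\ln(2Tq^n)=O(k\lambda^6)$, so $\zeta=O(\lambda^3)$. By Lemma 3, the estimator $\hat{\mathscr L}=(1-\langle h_S,\hat\phi\rangle)/2$ has expected error $O(\lambda)$. This proves Theorem 3. ∎

## 6 Unlabeled data can fail under cross-entropy loss

We now show that Theorem 3 does not extend to all convex training of linear models.

**Setup.** Each input is a list of *crops* in $\mathbb R^N$, one of which is the main crop. We run GD on the logistic loss summed over all crops of all training inputs. At test time, we apply the limiting direction of the weights to the main crop.

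We use Theorem 3 of Soudry et al. (2018). On any linearly separable dataset, from any initialization and with a small enough constant step size, GD on the logistic loss converges in direction to the hard-margin solution. Here that solution is the minimum-norm $w$ with $y\,w\cdot c\ge1$ for every training crop $c$ and its label $y$.

**Theorem 4.** *Let $\epsilon\in(0,1)$ and $m>\lceil\log_2(2/\epsilon)\rceil$. There are a fixed input distribution and a random noiseless labeling with the following properties. The support size, the dimension and the number of crops are polynomial in $m/\epsilon$.*

*(a) GD has zero test error with probability at least $1-\epsilon$.*

*(b) Every bound that is δ-valid with unlabeled data is at least 1/2 with probability at least $1-\epsilon-4\delta/\epsilon$.*

With $\epsilon=2\sqrt\delta$, both probabilities are $1-O(\sqrt\delta)$. The labels come from a parity, and the crops force the hard-margin solution to decode it. Encoding a circuit by linear inequalities goes back to Dobkin et al. (1979).

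**Proof.** *The labeling.* Put $j=\lceil\log_2(2/\epsilon)\rceil$, $d=m-j$ and $M=2^jm^2$. Inputs are indexed by a uniform $t\in[M]$. Give index $t$ a vector $a_t\in\{1\}\times\mathbb F_2^{d-1}$ and the label
$$f_\theta(t)=(-1)^{\theta\cdot a_t},$$
where $\theta$ is uniform in $\mathbb F_2^d$. This family of labelings is closed under negation.

Let $E$ be the event that the training indices are distinct and their vectors span $\mathbb F_2^d$. If the $a_t$ are chosen independently and uniformly, a union bound over repeated indices and nonzero linear forms gives
$$\mathbb P[E^c]\le m^2/M+2^{d-m}\le\epsilon .$$
Fix a choice of the $a_t$ for which $\mathbb P[E^c]\le\epsilon$.

Given training indices in $E$, the label vector is uniform on $2^d$ of the $2^m$ sign patterns. So each pattern is at most $2^j\le4/\epsilon$ times as likely as under random labels. The input distribution will not depend on $\theta$. Thus (1) gives $\mathbb P[E,\ B<1/2]\le4\delta/\epsilon$, which proves (b).

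*A decoding circuit.* Encode a training set by the vector $s\in\{-1,0,1\}^M$ of its labels, with zeros at unseen indices. Gaussian elimination recovers $f_\theta$ from its restriction to a spanning set. So a polynomial-size circuit of NOR gates does the same.

The input bits are $(\pm s_t)_+$, and a NOR gate computes $(1-u-u')_+$. We can therefore write the circuit as
$$u_g=\max\{0,\ \ell_g(s,u_1,\dots,u_{g-1})\},\qquad g=1,\dots,K,$$
with affine maps $\ell_g$. There are also affine outputs $o_1,\dots,o_M$ such that $o_{t'}(u)=3f_\theta(t')$ whenever $s$ is the restriction of $f_\theta$ to a spanning set.

*The crops.* The weight vector has coordinates $s_t$, $u_{t,g}$ and $v_t$ for $t\in[M]$ and $g\in[K]$. We want input $t$, when seen with label $y$, to impose
$$\begin{aligned}
&\text{(i)}&& ys_t\ge1,\\
&\text{(ii)}&& yu_{t,g}\ge\ell_g(ys,\ yu_{t,1},\dots,yu_{t,g-1})&&\text{for all }g,\\
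&\text{(iii)}&& |yv_{t'}-o_{t'}(yu_{t,\cdot})|\le1&&\text{for all }t',\\
&\text{(iv)}&& yv_t\ge1 .
\end{aligned}$$
After splitting (iii) in two, each constraint has the form $y\,w\cdot c\ge\beta$, where $c$ and $\beta$ do not depend on $y$. We replace it by
$$y\big(w\cdot c+(1-\beta)s_t\big)\ge1 .$$
This is the margin constraint of a crop, and it agrees with the original constraint when $ys_t=1$. The main crop is the one given by (iv). So the prediction on input $t$ is $\operatorname{sgn}(v_t)$.

Group the coordinates into levels $w_0=s$, $w_g=u_{\cdot,g}$ and $w_{K+1}=v$. Multiply the level-$g$ coordinates of every crop by $\rho^{-g}$. After a change of variables, the hard-margin problem is to minimize $\sum_g\rho^{2g}\|w_g\|^2$ subject to the constraints above. Call its solution $w^\rho$.

*The hard-margin solution.* Fix a training set in $E$. Given the earlier levels, the constraints of level $g$ confine $w_g$ to a product of intervals. Let $p_g(w_{<g})$ be its minimum-norm point. Define the greedy solution by $w^*_g=p_g(w^*_{<g})$.

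In $w^*$, the vector $s$ encodes the training set. For each sampled $t$, the vector $y_tu_{t,\cdot}$ lists the gate values on input $y_ts$, so $o_{t'}(y_tu_{t,\cdot})=3y_tf_\theta(t')$. Constraint (iii) becomes $|v_{t'}-3f_\theta(t')|\le1$, which implies (iv). Thus $v=2f_\theta$.

The intervals at levels up to $K$ are never empty, and those at the last level have nonempty interior at $w^*$. So every $p_g$ is defined and continuous near $w^*_{<g}$.

We show by induction on $g$ that $w^\rho_g\to w_g^*$ as $\rho\to0$. Suppose that $w^\rho_{<g}\to w^*_{<g}$. For small $\rho$, completing $w^\rho_{<g}$ greedily gives a feasible point with bounded entries. Optimality of $w^\rho$ then implies
$$\|w_g^\rho\|^2\le\|p_g(w^\rho_{<g})\|^2+O(\rho^2).$$
Since $p_g(w^\rho_{<g})$ is the minimum-norm point of a convex set containing $w_g^\rho$,
$$\|w_g^\rho-p_g(w^\rho_{<g})\|^2\le\|w_g^\rho\|^2-\|p_g(w^\rho_{<g})\|^2=O(\rho^2).$$
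Continuity of $p_g$ completes the induction.

There are finitely many training sets. So a single small $\rho$ gives $\operatorname{sgn}(v)=f_\theta$ for all training sets in $E$, which proves (a). ∎

## 7 Further remarks

**The task must be random.** For one fixed $\mathscr D_\omega$, a bound could store $w^\star$, check that GD returned it, and validate it on $S$. So Theorem 1 cannot hold with a single distribution for all bounds.

**The sample size matters.** As in Chapter 9 of the thesis, our tasks depend on $m$. They are also hard only near that sample size. This is unavoidable for a lower bound that covers all learners, since $k$ extra labeled examples certify error $\ln(1/\delta)/k$ for a perfect classifier.

**A few unlabeled inputs resolve the linear example.** Let $1\le k<m$. Take $m-k$ labeled examples and $k+1$ unlabeled inputs. Seek a vector $w$ that interpolates the former and satisfies $|w\cdot x|=1$ on the latter.

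On these $m+1$ points, the matrix $[Z,\mathbf y,\mathbf s]$ is almost surely invertible for every sign vector $\mathbf s\ne\pm\mathbf y$. So $w^\star$ is the only solution. It equals the output of GD, and the remaining $k$ labeled examples certify error $\ln(1/\delta)/k$ for it.

**What we do not show.** Our examples are ill-conditioned worst cases, and we make no claim that natural data behaves like them. Theorems 2 and 4 do not bound the training time. The estimator in Theorem 3 is not efficient, and we do not know its optimal rate. We also leave open whether every bound can fail for logistic regression without augmentation or label smoothing.

## 8 Conclusion

The failure identified by Nagarajan (2021) extends from uniform convergence to every valid bound computed from the training set. Gradient descent can classify perfectly after training on data that no test can reliably tell apart from randomly labeled data. The remedy proposed in the thesis, unlabeled data, works on every distribution for label-linear learners. For cross-entropy training with augmentation, an explanation must in general also assume something about how the labels depend on the inputs.
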